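# How far from closed is a linear image of the semidefinite cone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear image of the positive semidefinite cone may miss part of its boundary, and Pataki's normal forms tell whether it does. The missing part, called the frontier, has a frontier of its own, which may have another, and so on. We ask how long this can continue, and call the number of steps the *depth* of the map. The depth counts how often a semidefinite system can switch between feasible and weakly infeasible under ever smaller perturbations of its right hand side.

Familiar measures of degeneracy, such as the singularity degree, are smaller than the order $n$ of the matrices. The depth can be quadratic in $n$. For every $m\le n^2/2$ we prove that the largest depth of a system with $m$ equations is exactly $2\lfloor m/2\rfloor$, so the largest depth in order $n$ is $n^2/2+O(n)$. Depth about $n^2/3$ occurs in matrix completion problems, with singularity degree one. We also show that it is NP-hard to recognize the nonclosed images of smallest depth.

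## 1 Introduction. Main results

Let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices, and consider the semidefinite system

$$A_i\bullet Y=c_i\quad(i=1,\dots,m),\qquad Y\succeq0. \tag{$D_c$}$$

It is feasible exactly when $c$ belongs to

$$K=\mathcal A^*(\mathcal S^n_+),\qquad\text{where }\ \mathcal A^*(Y)=(A_1\bullet Y,\dots,A_m\bullet Y).$$

The analogous set in linear programming is closed, but $K$ need not be. Define the *frontier* of a set $S$ by

$$\operatorname{front}(S)=\operatorname{cl}(S)\setminus S.$$

The frontier of $K$ has two readings [15, Section 3]. It is the set of $c$ for which $(D_c)$ is *weakly infeasible*: infeasible, but feasible after an arbitrarily small change of $c$. It is also the set of objective functions that make the system $\sum_i x_iA_i\preceq0$ behave badly, with optimal value zero and an infeasible dual.

Pataki [14, 15] characterized when $\operatorname{front}(K)$ is nonempty. We look at what comes next, starting with two examples.

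**Example 1.** The image of $\mathcal S^2_+$ under $Y\mapsto(y_{11},y_{12})$ is $\{c_1>0\}\cup\{0\}$. Its frontier is the line $c_1=0$ without the origin. The frontier of this frontier is the origin, which is a feasible right hand side again.

**Example 2.** Map $Y\in\mathcal S^3$ to $(y_{33},\,y_{23},\,y_{22}-y_{13},\,y_{12})$. If $c_1>0$, then we solve $(D_c)$ by making first $y_{22}$, then $y_{11}$ large. If $c_1=0$, then the last row of $Y$ vanishes, and we are left with a copy of Example 1. Hence

$$K=\{c_1>0\}\ \cup\ \{c_1=c_2=0,\ c_3>0\}\ \cup\ \{0\}.$$

Taking frontiers repeatedly gives four nonempty sets:

$$\{c_1=0\}\setminus K,\qquad \{c_1=0\}\cap K,\qquad \{c_1=c_2=c_3=0,\ c_4\neq0\},\qquad \{0\}.$$

Their points are alternately weakly infeasible and feasible.

How long can such a sequence be?

**Definition 1.** Let $\operatorname{front}^0(S)=S$ and $\operatorname{front}^{j+1}(S)=\operatorname{front}(\operatorname{front}^j(S))$. The *depth* of $\mathcal A^*$ is the largest $j$ for which $\operatorname{front}^j(K)\ne\emptyset$.

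Depth zero means that $K$ is closed. The two nonclosed images drawn in [15] have depth 2, and Example 2 has depth 4. We shall see that the depth is always finite and even.

The depth measures how hard $K$ is to describe, and how hard feasibility is to judge from approximate data. To make this precise, recall that a set is *locally closed* if it is the intersection of an open and a closed set. Any set given by finitely many equations and weak or strict inequalities between continuous functions is of this kind.

Also, let a *feasibility test* be a rule that reads nested open balls $B_1\supseteq B_2\supseteq\cdots$ in $\mathbb R^m$, one at a time, and answers "feasible" or "infeasible" after each. The test is *correct* if, whenever the radii tend to zero and $c$ lies in all the balls, its answers are eventually right for $(D_c)$.

**Proposition 1.** *Suppose $\mathcal A^*$ has depth $d$.*

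1. *$K$ is a union of $d/2+1$ locally closed sets, and of no fewer.*
2. *Every correct test changes its answer at least $d$ times on some input. Some correct test never changes it more than $d+1$ times.*

In our two examples each row of $Y$ but one accounts for two steps, which suggests that the depth is at most $2(n-1)$. Other evidence points the same way. The singularity degree of a feasible system is at most $n-1$ [18], and $n-1$ directions suffice to approach the cone in a weakly infeasible one [11].

This guess is false. Our main result shows that, for all but the last $\lceil n/2\rceil$ values of $m\le n(n+1)/2$, the only limits on the depth are dimension and parity.

**Theorem 1.** *Let $m\le\lfloor n^2/2\rfloor$. The largest depth of a linear map $\mathcal S^n\to\mathbb R^m$ is $2\lfloor m/2\rfloor$.*

The extremal maps are sparse: each equation prescribes one entry of $Y$, or the difference of two entries.

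**Corollary 1.** *Let $D(n)$ be the largest depth of any linear map on $\mathcal S^n$. For $n\ge3$,*

$$\Big\lfloor \frac{n^2}{2}\Big\rfloor\ \le\ D(n)\ \le\ \frac{n(n+1)}2-2 .$$

*For $n\le6$ we have $D(n)=\lfloor n^2/2\rfloor$.*

So there are linear images of $\mathcal S^n_+$ whose every description needs more than $\lfloor n^2/4\rfloor$ locally closed cases.

Does large depth require a long facial reduction? It does not. In a *completion problem* we prescribe some entries of $Y$ and ask whether the rest can be filled in to make $Y\succeq0$.

**Theorem 2.** *Let $n=r+q$ with $1\le q\le r$. Prescribe the upper left $r\times r$ block of $Y$, and the entries $y_{i,r+j}$ with $1\le j\le q$ and $j\le i\le r$. The resulting map has depth exactly*

$$q\,(2n+1-3q).$$

For $q=r$ this equals the number of prescribed entries. For $q$ an integer nearest to $(2n+1)/6$ it equals $2\lfloor n(n+1)/6\rfloor$. Yet the system $\sum_ix_iA_i\preceq0$ is mild by the usual standards. It satisfies "Good condition 1" of [15, Theorem 2] with $U=I_q$, so a single facial reduction step regularizes it.

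Finally, depth 0 and positive depth both have simple certificates [14, 15]. Is the same true one level higher? The following theorem shows that, unless NP $=$ co-NP, depth 2 has no polynomial size certificates.

**Theorem 3.** *It is NP-hard to decide whether a map with integer data has depth at least $4$, even among maps whose image is known not to be closed.*

**Earlier work.** Besides [14, 15], closedness of $K$ is studied by Jiang and Sturmfels [9] through algebraic geometry, and by Drusvyatskiy, Pataki and Wolkowicz [5] for completion problems. Liu and Pataki [10] and Pataki and Touzov [16] give certificates for membership in the first frontier. The matrices in our Section 2.2 are arranged in the echelon pattern familiar from these papers. Netzer [13] builds nonclosed projections of spectrahedra from the range condition (1.1) below, which we also use. To our knowledge, the higher frontiers of $K$ have not been studied before.

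Iterated frontiers are classical in topology. They go back to Hausdorff's residues [6]; see also [4]. Their link to the number of revised guesses is known in learning theory [3], and related measures of discontinuity appear in [7]. Proposition 1 is an instance of this general theory, and we prove it only for completeness.

Section 2 proves Theorem 1 and Proposition 1. Section 3 computes all even frontiers for a class of maps that contains our completion problems, and deduces the other results. Section 4 concludes.

### 1.1 Notation and preliminaries

We write $\mathcal S^n$ for the symmetric matrices of order $n$ and $\mathcal S^n_+$ for the positive semidefinite (psd) ones. The unit vectors are $e_1,\dots,e_n$, the range of a matrix is $\mathcal R(\cdot)$, and

$$S\bullet T=\operatorname{trace}(S^TT),\qquad a\circ b=ab^T+ba^T.$$

For $k\le n$ we regard $\mathbb R^k$ as the span of $e_1,\dots,e_k$, and $\mathcal S^k$ as the upper left block of $\mathcal S^n$.

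We use two facts about psd matrices. First, if $Y\succeq0$ and $\theta^TY\theta=0$, then $Y\theta=0$. Second, by [1], for any symmetric $Y_{22}$,

$$\begin{pmatrix}Y_{11}&Y_{12}\\ Y_{12}^T&Y_{22}+tI\end{pmatrix}\succeq0\ \text{ for some } t\iff Y_{11}\succeq0\ \text{ and }\ \mathcal R(Y_{12})\subseteq\mathcal R(Y_{11}). \tag{1.1}$$

**Lemma 1.** *Let $F_j=\operatorname{front}^j(S)$. Then $F_{j+1}=\operatorname{cl}(F_j)\setminus S$ for even $j$, and $F_{j+1}=\operatorname{cl}(F_j)\cap S$ for odd $j$.*

*Proof.* Let $S_j$ be $S$ for even $j$, and the complement of $S$ for odd $j$. Suppose $F_j=\operatorname{cl}(F_j)\cap S_j$, as is true for $j=0$. Then $F_{j+1}=\operatorname{cl}(F_j)\cap S_{j+1}$. This set is relatively closed in $S_{j+1}$, so the induction continues. ∎

It is often convenient to work inside $\mathcal S^n$. If $\mathcal N$ is the kernel of $\mathcal A^*$, then the preimage of $K$ is

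$$C=\mathcal S^n_++\mathcal N .$$

A linear change of coordinates turns $C$ into $K\times\mathcal N$. Hence the frontiers of $C$ are invariant under adding elements of $\mathcal N$, and we may compute the depth from $C$. Every subspace of codimension $m$ is the kernel of a map to $\mathbb R^m$.

## 2 Proofs and examples

### 2.1 The ceiling

The set $K$ and its frontiers are semialgebraic. A nonempty semialgebraic set has larger dimension than its frontier [2, Proposition 2.8.13]. Thus the depth is at most $\dim K\le m$.

All frontiers of $K$ are invariant under positive scaling, so each nonempty one has $0$ in its closure. By Lemma 1 the odd frontiers are disjoint from $K$, so they do not contain $0$. A nonempty odd frontier is therefore not closed, and the depth is even.

This proves the upper bound in Theorem 1.

### 2.2 Reaching the ceiling

#### 2.2.1 The map

We give the unit vectors the names

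$$u_0=e_1,\qquad u_j=e_{2j},\qquad v_j=e_{2j+1}\qquad(j\ge1),$$

and let $\mathcal N$ be the span of

$$N_0=u_0u_0^T,\qquad N_j=u_ju_j^T+u_{j-1}\circ v_j\qquad(3\le 2j+1\le n).$$

The corresponding map leaves $y_{11}$ free. For each $j\ge 1$ as above, it records only the difference of the entries $u_j^TYu_j$ and $u_{j-1}^TYv_j$. It records all other entries of $Y$. As $\dim\mathcal N=\lceil n/2\rceil$, the number of equations is

$$\frac{n(n+1)}2-\Big\lceil\frac n2\Big\rceil=\Big\lfloor\frac{n^2}2\Big\rfloor.$$

For $n=3$ this is the map of Example 2. The next case shows how one row can account for more than two steps.

**Example 3.** For $n=4$ the map records

$$y_{12},\quad y_{22}-y_{13},\quad y_{23},\quad y_{33},\quad y_{14},\quad y_{24},\quad y_{34},\quad y_{44}.$$

Suppose the prescribed lower right $2\times2$ block becomes singular, forcing $Y(e_4-\epsilon e_3)=0$. The first two rows of this equation read

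$$y_{14}=\epsilon y_{13},\qquad y_{24}=\epsilon y_{23}.$$

The second equation is a condition on the data. Violating it and then satisfying it gives two steps. The first equation merely determines $y_{13}$, as long as $\epsilon\ne0$. But when $\epsilon$ reaches $0$, it turns into the new condition $y_{14}=0$, which gives two more steps.

Now the last row is zero, and Example 2 supplies the remaining four. The depth is $8$.

In general, row $k$ will give $2\lfloor k/2\rfloor$ steps. We need two lemmas. The first helps to prove infeasibility, the second to prove feasibility.

**Lemma 2.** *If $Y\in\mathcal S^k$, $N=\sum_j t_jN_j$ and $Y+N\succeq0$, then $t_j=0$ whenever $2j+1>k$.*

*Proof.* For such $j$ we have $(Y+N)v_j=t_ju_{j-1}$. Hence $v_j^T(Y+N)v_j=0$, which forces $(Y+N)v_j=0$. ∎

Let $U_i$ be the span of $u_0,\dots,u_i$, and let $U_{-1}=\{0\}$.

**Lemma 3.** *Let $W$ be a subspace that contains $u_0,\dots,u_i$ and $v_1,\dots,v_i$. Suppose $Y\in\mathcal S^n$ has range in $W$, and is positive definite on $W\cap U_i^\perp$. Then for some $N\in\mathcal N$ the matrix $Y+N$ is psd with range exactly $W$.*

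*Proof.* The space $W\cap U_{i-1}^\perp$ is the orthogonal sum of $W\cap U_i^\perp$ and the line through $u_i$. On it, the quadratic form of $N_i$ is $x\mapsto(u_i^Tx)^2$. By taking a Schur complement we see that $Y+tN_i$ is positive definite on $W\cap U_{i-1}^\perp$ for large $t$. Its range is still in $W$. We repeat the argument with $i-1,\dots,0$. ∎

#### 2.2.2 Row $k$ gives $2\lfloor k/2\rfloor$ steps

For sets $\mathcal Y,\mathcal Y'$ of psd matrices, write $\mathcal Y\rightsquigarrow\mathcal Y'$ if every matrix of $\mathcal Y'$ is a limit of matrices in

$$\operatorname{cl}(\mathcal Y+\mathcal N)\setminus C.$$

By Lemma 1 and the invariance of the frontiers under $\mathcal N$,

$$\mathcal Y\subseteq\operatorname{front}^{2s}(C)\ \text{ and }\ \mathcal Y\rightsquigarrow\mathcal Y'\quad\Longrightarrow\quad\mathcal Y'\subseteq\operatorname{front}^{2s+2}(C). \tag{2.1}$$

Let $\mathcal Y_{k,0}$ be the set of psd matrices with range $\mathbb R^k$. Fix $k$ with $2\le k\le n$, and put

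$$h=\lfloor k/2\rfloor,\qquad p=\lceil k/2\rceil-1 .$$

Then $h-1\le p$, and $N_0,\dots,N_p$ are the generators of $\mathcal N$ that lie in $\mathcal S^k$. The vectors $u_0,\dots,u_p$ and $v_1,\dots,v_{h-1}$ all lie in $\mathbb R^{k-1}$.

For $i=1,\dots,h$, let $\mathcal Y_{k,i}$ be the set of psd matrices with range $\mathbb R^k\cap\theta^\perp$, for some

$$\theta\in e_k+\operatorname{span}\{v_i,\dots,v_{h-1}\}. \tag{2.2}$$

For $i=h$ we must have $\theta=e_k$, so $\mathcal Y_{k,h}=\mathcal Y_{k-1,0}$.

**Lemma 4.** *$\mathcal Y_{k,i-1}\rightsquigarrow\mathcal Y_{k,i}$ for $i=1,\dots,h$.*

*Proof.* Take $Y\in\mathcal Y_{k,i}$, with $\theta$ as in (2.2). Define

$$w=\begin{cases}u_p&\text{if } i=1,\\ u_{i-2}&\text{if } i\ge2,\end{cases}\qquad\qquad Y_\tau=Y+\tau\,(w\circ e_k).$$

It suffices to show that $Y_\tau\in\operatorname{cl}(\mathcal Y_{k,i-1}+\mathcal N)\setminus C$ for every $\tau>0$.

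*First we show $Y_\tau\notin C$.* Suppose $Y_\tau+N\succeq0$ with $N\in\mathcal N$. By Lemma 2 we can write $N=\sum_{j\le p}t_jN_j$. Since $\theta\perp U_p$ and $e_k^T\theta=1$,

$$(Y_\tau+N)\,\theta=\tau w+\sum_{j=1}^pt_j\,(v_j^T\theta)\,u_{j-1}. \tag{2.3}$$

This vector lies in $U_p$, so it is orthogonal to $\theta$. As $Y_\tau+N\succeq0$, it must be zero.

However, the sum in (2.3) has no component along $w$. For $i=1$ this is because $u_p$ does not occur in it. For $i\ge2$ it is because $v_{i-1}^T\theta=0$. Thus $\tau=0$, a contradiction.

*Next we approximate $Y_\tau$ when $i=1$.* Let $\delta>0$. The form of $w\circ e_k$ vanishes on $U_p^\perp$, so $Y_\tau+\delta I_k$ is positive definite on $\mathbb R^k\cap U_p^\perp$. Lemma 3 with $W=\mathbb R^k$ gives

$$Y_\tau+\delta I_k\in\mathcal Y_{k,0}+\mathcal N,$$

and we let $\delta\to0$.

*Finally we approximate $Y_\tau$ when $i\ge2$.* Put $j=i-1$, so that $w=u_{j-1}$. For $\epsilon>0$ let

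$$\theta'=\theta-\epsilon v_j,\qquad W=\mathbb R^k\cap(\theta')^\perp,\qquad T=I+\epsilon\,v_je_k^T,\qquad Y'=T^TYT .$$

The matrix $T$ is invertible and $T\theta'=\theta$, so $Y'\in\mathcal S^k$ is psd with range $W$. Consider

$$Y''=Y'+\tau\,(w\circ e_k)+\frac\tau\epsilon N_j\;=\;Y'+\frac\tau\epsilon\,u_ju_j^T+\tau\;u_{j-1}\circ\Big(e_k+\frac1\epsilon v_j\Big).$$

The vectors $u_j$, $u_{j-1}$ and $e_k+v_j/\epsilon$ belong to $W$, hence the range of $Y''$ is in $W$. On $W\cap U_{j-1}^\perp$ the first term on the right is positive definite, the second is psd, and the third vanishes. Moreover, $W$ contains $u_0,\dots,u_{j-1}$ and $v_1,\dots,v_{j-1}$.

By Lemma 3, adding an element of $\mathcal N$ makes $Y''$ psd with range $W$. The resulting matrix is in $\mathcal Y_{k,i-1}$. Therefore

$$Y'+\tau\,(w\circ e_k)\in\mathcal Y_{k,i-1}+\mathcal N,$$

and the left side tends to $Y_\tau$ as $\epsilon\to0$. ∎

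We now start from $\mathcal Y_{n,0}\subseteq C$ and apply Lemma 4 for $k=n,n-1,\dots,2$. By (2.1), the depth is at least

$$2\sum_{k=2}^n\Big\lfloor\frac k2\Big\rfloor=\Big\lfloor\frac{n^2}2\Big\rfloor .$$

This proves Theorem 1 for $m=\lfloor n^2/2\rfloor$.

#### 2.2.3 Fewer equations

We may assume that $m$ is even and positive, since we can always add the equation $0\bullet Y=c_m$. We may also assume $m>\lfloor(n-1)^2/2\rfloor$, since a map may ignore the last row and column of $Y$. With $h=\lfloor n/2\rfloor$ we then have

$$m=\lfloor n^2/2\rfloor-2a\qquad\text{for some } 0\le a\le h-1 .$$

Enlarge $\mathcal N$ by the $2a$ matrices

$$b\circ e_n,\qquad b\in\{u_0,\dots,u_{a-1},\,v_1,\dots,v_a\}. \tag{2.4}$$

For $N$ in the original subspace, $Ne_n$ is a multiple of $u_{h-1}$, and this vector is not among the $b$. Thus the coefficients of the new matrices can be read off from the last column. In particular, the enlarged subspace has codimension $m$.

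In row $n$ we now use the shorter chain

$$\mathcal Y_{n,0}\rightsquigarrow\mathcal Y_{n,a+1}\rightsquigarrow\mathcal Y_{n,a+2}\rightsquigarrow\dots\rightsquigarrow\mathcal Y_{n,h}.$$

Its first link is the case $i=1$ of Lemma 4, restricted to $\mathcal Y_{n,a+1}\subseteq\mathcal Y_{n,1}$. In the lower rows we use the same chains as before.

The approximation arguments in Lemma 4 remain valid for a larger subspace, so we only need to recheck that $Y_\tau\notin C$.

- If $k=n$, then the new matrices add multiples of the vectors $b$ to (2.3). These are orthogonal to every $\theta$ and every $w$ used in the shorter chain, so we reach the same contradiction.
- If $k<n$, then the last diagonal entry of $Y_\tau+N$ is zero. So $Y_\tau+N\succeq0$ forces $Ne_n=0$, and $N$ does not involve the matrices (2.4).

We have lost $a$ links, so the depth is at least $\lfloor n^2/2\rfloor-2a=m$. This completes the proof of Theorem 1. ∎

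### 2.3 What the depth counts

We prove Proposition 1. Write $F_j=\operatorname{front}^j(K)$. The closures of these sets are nested. Let $j(c)$ be the largest $j$ with $c\in\operatorname{cl}(F_j)$, or $-1$ if there is none.

If $j=j(c)\ge0$, then $c\notin F_{j+1}$, so $c\in F_j$. By Lemma 1,

$$c\in K\iff j(c)\text{ is even}. \tag{2.5}$$

*Part 1.* By (2.5), $K$ is the union of the locally closed sets $\operatorname{cl}(F_{2j})\setminus\operatorname{cl}(F_{2j+1})$ for $0\le j\le d/2$.

Conversely, let $K=P_1\cup\dots\cup P_s$ with each $P_i$ locally closed, so that each $\operatorname{front}(P_i)$ is closed. We claim that every point of $F_{2j}$ lies in at least $j$ of the sets $\operatorname{front}(P_i)$. This is trivial for $j=0$; assume it for some $j$.

A point $c\in F_{2j+1}$ is the limit of a sequence in $F_{2j}$. Passing to a subsequence, its members all lie in one set $P_i$, and in the same $j$ frontiers. None of these is $\operatorname{front}(P_i)$. The limit $c$ lies in these $j$ frontiers, and also in $\operatorname{front}(P_i)$, because $c\notin K$. Taking limits again proves the claim for $F_{2j+2}$.

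A point of $F_d$ thus lies in $d/2$ of the frontiers, and in one further $P_i$. Hence $s\ge d/2+1$.

*Part 2.* Give a correct test shrinking balls around a point of $F_d$, until it answers "feasible". The last ball contains a point of $F_{d-1}$. Continue with balls around that point until the test answers "infeasible", and so on down to $F_0$. This forces $d$ changes.

For the upper bound, let $j_t$ be the largest $j$ for which $B_t$ meets $F_j$, or $-1$ if there is none. Answer "feasible" when $j_t$ is even. The numbers $j_t$ are nonincreasing, lie between $-1$ and $d$, and eventually equal $j(c)$. By (2.5) this test is correct. ∎

## 3 How deep is a completion problem?

Let $n=r+q$, and partition $Y$ so that $Y_{11}$ is $r\times r$. In this section we study maps of the form

$$\mathcal A^*(Y)=(Y_{11},\ G_1\bullet Y_{12},\dots,G_\ell\bullet Y_{12}), \tag{3.1}$$

where $\ell\ge1$ and $G_1,\dots,G_\ell$ are linearly independent $r\times q$ matrices. For $X\in\mathcal S^r_+$ define

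$$E(X)=\{(G_1\bullet XM,\dots,G_\ell\bullet XM):M\in\mathbb R^{r\times q}\},\qquad\rho(X)=\dim E(X).$$

Equivalently, $\rho(X)$ is the dimension of the span of $XG_1,\dots,XG_\ell$. By (1.1),

$$K=\{(X,c):X\succeq0,\ c\in E(X)\}.$$

The frontiers are governed by the places where $\rho$ drops. Let $\Sigma_0=\mathcal S^r_+$, and let $\Sigma_{j+1}$ be the set of those $X$ that are limits of matrices $X_t\in\Sigma_j$ with $\rho(X_t)>\rho(X)$.

**Theorem 4.** *The sets $\Sigma_j$ are closed, and*

$$\operatorname{front}^{2j}(K)=\{(X,c)\in K:X\in\Sigma_j\}.$$

*In particular, the depth of (3.1) is twice the largest $j$ with $\Sigma_j\neq\emptyset$.*

*Proof.* The space $E(X)$ is the range of a linear map that depends continuously on $X$. So if $X_t\to X$, then $\rho(X_t)\ge\rho(X)$ for large $t$. Moreover, along a subsequence the spaces $E(X_t)$ have constant dimension and converge to a subspace $E_\infty\supseteq E(X)$.

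The first of these facts and a diagonal argument show that each $\Sigma_j$ is closed. We prove the formula by induction on $j$; it is clear for $j=0$.

Let $X\in\Sigma_{j+1}$, and choose $X_t$ as in the definition. Then $E_\infty$ strictly contains $E(X)$. By induction, $\{X\}\times E_\infty$ lies in the closure of $\operatorname{front}^{2j}(K)$. By Lemma 1,

$$\{X\}\times(E_\infty\setminus E(X))\subseteq\operatorname{front}^{2j+1}(K).$$

The closure of the left side contains $\{X\}\times E(X)$, which is therefore in $\operatorname{front}^{2j+2}(K)$.

Conversely, let $(X,c)\in\operatorname{front}^{2j+1}(K)$. It is a limit of points $(X_t,c_t)\in K$ with $X_t\in\Sigma_j$. If $\rho(X_t)=\rho(X)$ along a subsequence, then $c\in E_\infty=E(X)$, contradicting $(X,c)\notin K$. Hence $X\in\Sigma_{j+1}$. Since $\Sigma_{j+1}$ is closed, the first component of every point of $\operatorname{front}^{2j+2}(K)$ is also in $\Sigma_{j+1}$. ∎

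If $X\in\Sigma_j$, then by induction $\rho$ takes at least $j$ values larger than $\rho(X)$. Thus

$$\rho\text{ takes }s+1\text{ values}\quad\Longrightarrow\quad\text{the depth is at most }2s. \tag{3.2}$$

### 3.1 The staircase pattern

We prove Theorem 2. Its map has the form (3.1), with

$$\ell=\sum_{j=1}^q(r-j+1)=\tfrac12\,q\,(2n+1-3q).$$

Since $0\le\rho\le\ell$, the depth is at most $2\ell$ by (3.2).

For $X\succeq0$, let $J(X)$ be the set of indices $i$ for which row $i$ of $X$ is not in the span of the later rows. In column $j$ of $Y_{12}$ we record the entries $j,\dots,r$ of an arbitrary vector of $\mathcal R(X)$. Therefore

$$\rho(X)=\sum_{j=1}^q\#\{i\in J(X):i\ge j\}=\sum_{i\in J(X)}\min(i,q). \tag{3.3}$$

Let $\Omega_J=\{X\succeq0:J(X)=J\}$. These sets sort psd matrices by the Schubert cell that contains their range. We need only the simplest of the classical closure relations among such cells.

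Given a nonempty $J$ with smallest element $i$, obtain $J'$ by replacing $i$ with $i-1$, or by deleting $i$ if $i=1$. We claim that

$$\Omega_{J'}\subseteq\operatorname{cl}(\Omega_J). \tag{3.4}$$

Write $X\in\Omega_{J'}$ as the Gram matrix of vectors $g_1,\dots,g_r$. They satisfy the same linear relations as the rows of $X$.

- If $i=1$, add to $g_1$ a small nonzero vector orthogonal to all of $g_1,\dots,g_r$.
- If $i>1$, replace $g_i$ by $g_i+\epsilon g_{i-1}$. The new $g_i$ is outside the span of the later vectors. The vector $g_{i-1}$ is now inside the span of the vectors after it. The span of $g_{i-1},\dots,g_r$ is unchanged.

In both cases the new Gram matrix is in $\Omega_J$, which proves (3.4).

Repeating the move $J\to J'$ takes us from $\{1,\dots,r\}$, where $\rho=\ell$, to $\emptyset$, where $\rho=0$. By (3.3), each move lowers $\rho$ by one or leaves it unchanged.

Suppose $\Omega_J\subseteq\Sigma_j$. If $\rho$ drops, then (3.4) gives $\Omega_{J'}\subseteq\Sigma_{j+1}$. If it does not, then $\Omega_{J'}\subseteq\Sigma_j$, since $\Sigma_j$ is closed. At the end we obtain $0\in\Sigma_\ell$, so the depth is $2\ell$. ∎

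**Example 4.** For $r=q=2$ we prescribe the starred entries of

$$\begin{pmatrix}*&*&*&?\\ *&*&*&*\\ *&*&?&?\\ ?&*&?&?\end{pmatrix}.$$

The function $\rho$ equals $3$ if $X\succ0$. It equals $2$ if $X$ has rank one and $x_{22}>0$, it equals $1$ if $x_{22}=0<x_{11}$, and it equals $0$ at $X=0$. Each of these four sets lies in the closure of the previous one, so the depth is $6$.

### 3.2 Telling depth 2 from depth 4

The next corollary characterizes the second level by an excluded matrix.

**Corollary 2.** *A map (3.1) has depth at least $2$. Suppose no nonzero vector $w$ satisfies $w^TG_i=0$ for all $i$. Then the depth is at least $4$ if and only if some nonzero linear combination of the $G_i$ has rank less than $r$.*

*Proof.* Positive definite matrices are dense in $\mathcal S^r_+$, and $\rho=\ell$ on them. Hence $\Sigma_1=\{X\succeq0:\rho(X)<\ell\}$, and this set contains $0$.

If some $X$ has $0<\rho(X)<\ell$, then scaling it down shows that $0\in\Sigma_2$. If there is no such $X$, then the depth is $2$ by (3.2).

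Our assumption says that $\rho(X)>0$ for all $X\neq0$. Also, $\rho(X)<\ell$ means that $XG=0$ for a nonzero combination $G$ of the $G_i$. For a given $G$, such an $X\succeq0$, $X\ne0$, exists exactly when $G$ has rank less than $r$. ∎

*Proof of Theorem 3.* We adapt a standard way of encoding quadratic equations by bilinear ones; compare [8]. The NP-complete PARTITION problem [12] asks whether a given $\alpha\in\mathbb Z^r$, with $r\ge2$, is orthogonal to some vector with entries $\pm1$.

Let $G(z)$ be the matrix, linear in $z\in\mathbb R^r$, for which the entries of $w^TG(z)$ are

$$w_az_b-w_bz_a\ \ (a<b),\qquad w_az_a-w_1z_1\ \ (a\ge2),\qquad(\alpha^Tw)(\alpha^Tz).$$

Put $G_i=G(e_i)$ for $i=1,\dots,r$. The entries of the first kind vanish only when $w$ and $z$ are parallel. Hence the $G_i$ are linearly independent and satisfy the assumption of Corollary 2.

Nonzero vectors $w,z$ satisfy $w^TG(z)=0$ exactly when they are parallel, all $w_a^2$ are equal, and $\alpha^Tw=0$. So the depth is at least $4$ for a yes instance of PARTITION, and it is $2$ for a no instance. ∎

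### 3.3 Any number of equations

We finish with the proof of Corollary 1. The lower bound is Theorem 1. If $\dim\mathcal N\ge2$, then Section 2.1 bounds the depth by $n(n+1)/2-2$.

Suppose $\dim\mathcal N\le1$. If $\mathcal N$ contains no nonzero psd matrix, then $K$ is closed [17, Theorem 9.1]. If it contains a positive definite one, then $C=\mathcal S^n$.

Otherwise, after a congruence, $\mathcal N$ is spanned by $\operatorname{diag}(0_r,I_q)$ with $r,q\ge1$. By (1.1), $C$ is then the same cone as for the map $Y\mapsto(Y_{11},Y_{12})$. For this map $\rho(X)=q\operatorname{rank}X$, so (3.2) bounds the depth by $2r\le2(n-1)$.

Altogether, $D(n)$ is an even number, and

$$D(n)\le\max\{\,2(n-1),\ n(n+1)/2-2\,\}.$$

For $n\ge3$ the second term attains the maximum. For $n=1,\dots,6$ we get the bounds $0,2,4,8,12,18$, which equal $\lfloor n^2/2\rfloor$. ∎

## 4 Discussion and conclusion

We measured the nonclosedness of a linear image of $\mathcal S^n_+$ by its iterated frontiers, and found that nearly every dimension of $\mathcal S^n$ can contribute one. We close with three remarks.

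- Why is the depth so much larger than the singularity degree? Facial reduction follows nested faces of $\mathcal S^n_+$, and the rank drops at each step. When the right hand side changes, a face can also *turn* while keeping its rank. Both of our constructions exploit this: each time the face reaches a more special position, a new linear condition on the data appears.

- Theorem 1 leaves out the $\lceil n/2\rceil$ largest values of $m$, and its formula does fail at the very top, as Section 3.3 shows. We have not determined $D(n)$ exactly for $n\ge7$; our bounds differ by $\lceil n/2\rceil-2$. Is $D(n)=\lfloor n^2/2\rfloor$ for all $n$? We also do not know whether the staircase pattern gives the deepest completion problems.

- Proposition 1 and Theorem 1 apply to every method that must judge feasibility from increasingly accurate data, however much computation it uses. They are worst case statements, and the perturbations involved may have widely different sizes. It would be interesting to know how many reversals can be forced by right hand sides of polynomial bit length.
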